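# How closely and how often can stable algorithms locate isolated perceptron solutions?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gong, Huang, Li and Sellke proved that in the asymmetric binary perceptron with Gaussian disorder, a stable algorithm comes within Euclidean distance $\frac13\sqrt{\iota N}$ of an $\iota N$-isolated solution with probability at most $0.84233+o(1)$. We determine how far both constants can be improved in a statement valid for all margins and densities.

The optimal replacement for $\frac13$ is $\sqrt2$. For every $\theta>\sqrt2$, at small density and for a suitable large margin and small $\iota$, we give a stable polynomial-time algorithm that comes within $\theta\sqrt{\iota N}$ of an $\iota N$-isolated solution with probability $1-o(1)$. For $\theta<\sqrt2$ and $\iota\le\frac12$, every stable algorithm succeeds with probability $o(1)$, at every margin and density.

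For polynomials of bounded degree and second moment $O(N)$, the optimal replacement for $0.84233$ has order $N^{-1/2}$. This order is attained by the Hebb rule at large margin, when the number of constraints is suitably chosen at the satisfiability threshold.

## 1 Introduction

The binary perceptron asks for a sign vector that satisfies a family of random linear inequalities. Since the work of Krauth and Mézard [KM89], it has been a basic test of the idea that solution geometry governs algorithmic difficulty. Almost all of its solutions are isolated [GL26], yet some solutions can be found efficiently [KR98, ALS22, LSZ25]. Gong, Huang, Li and Sellke [GHLS26] showed that stable algorithms cannot reliably approach the isolated ones. We find the limits of this obstruction.

### 1.1 The perceptron model

Let $G\in\mathbb R^{M\times N}$ have i.i.d. standard Gaussian entries and rows $g^1,\dots,g^M$. Let $\Sigma_N=\{-1,1\}^N$. The solution set at margin $\kappa$ is
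$$\mathcal S=\{\sigma\in\Sigma_N:\ \langle g^a,\sigma\rangle\ge\kappa\sqrt N\ \text{ for all }a\le M\}.$$
A solution is *$\iota N$-isolated* if no other solution is within Hamming distance $\iota N$ of it.

**Algorithms.** An algorithm is a measurable map $\mathcal A(G,\omega)\in[-1,1]^N$, where $\omega$ is an independent seed. Let $\widetilde G=\sqrt{1-\eta}\,G+\sqrt\eta\,G'$, with $G'$ an independent copy of $G$. As in [GHLS26], $\mathcal A$ is *$(\rho,t)$-stable at noise level $\eta$* if
$$\mathbb P\big[\|\mathcal A(G,\omega)-\mathcal A(\widetilde G,\omega)\|>\rho\big]\le t .$$
We write $\Pi$ for coordinatewise projection onto $[-1,1]$.

**Definition 1.** An algorithm *$\theta$-locates an $\iota N$-isolated solution* if its output is within Euclidean distance $\theta\sqrt{\iota N}$ of one. We denote the probability of this event by $p_{\theta,\iota}(\mathcal A)$.

**The known obstruction.** Suppose $M/N\to\alpha>0$ and $\log N/N\ll\eta\ll1$. The main theorem of [GHLS26] states that every $(o(\sqrt N),o(1))$-stable algorithm satisfies
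$$p_{1/3,\iota}(\mathcal A)\le\frac{3\sqrt{17}-9}{4}+o(1).\tag{1.1}$$

### 1.2 Main results

#### 1.2.1 A stable algorithm above $\sqrt2$

Our first result shows that (1.1) becomes false if $\frac13$ is replaced by any constant larger than $\sqrt2$.

**Theorem 1.1.** *Fix $\theta>\sqrt2$. For every sufficiently small $\alpha>0$ there are $\kappa>0$, $\iota\in(0,\frac12)$, $C<\infty$ and an algorithm $\mathcal A$ with the following properties when $M=\lfloor\alpha N\rfloor$.*

1. *$\mathcal A$ is an approximate message passing algorithm with a bounded number of iterations.*
2. *$\mathcal A$ is $(C\sqrt{\eta N},o(1))$-stable at every noise level $\eta$.*
3. *$p_{\theta,\iota}(\mathcal A)\to1$ as $N\to\infty$.*

*As $\alpha\to0$, we have $\kappa\sim\sqrt{2/(\pi\alpha)}$ and $\iota=\Theta(\alpha\log(1/\alpha))$.*

Since $\iota$ is arbitrarily small, rounding the output recovers all but an arbitrarily small fraction of the coordinates of the isolated solution.

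#### 1.2.2 No stable algorithm below $\sqrt2$

**Theorem 1.2.** *Fix $\kappa\in\mathbb R$, $\iota\in(0,1)$ and $0<\theta<\sqrt2$ with $\theta^2\iota<1$. There is $C=C(\kappa,\iota,\theta)$ such that the following hold for all $M$ and $N$.*

*(a) If $\mathcal A$ is $(\rho,t)$-stable at noise level $\eta$, then*
$$p_{\theta,\iota}(\mathcal A)\le C\Big(\frac1{\sqrt{\eta M}}+\frac{\rho^2}{N}+t\Big).$$

*(b) If $\mathcal A=\Pi\circ\mathcal A^\circ$, where $\mathcal A^\circ(\cdot,\omega)$ is a polynomial of degree at most $D$ and $\mathbb E\|\mathcal A^\circ\|^2\le BN$, then*
$$p_{\theta,\iota}(\mathcal A)\le C\sqrt{(1+BD)/M}.$$

The condition $\theta^2\iota<1$ is automatic for $\iota\le\frac12$. When it fails, the output $0$ is close enough to every point of $\Sigma_N$.

The case $\theta=\frac13$ answers Open problem 1 of [GHLS26]. It also extends their range of noise levels to $\eta\gg1/N$, and their range of degrees from $o(N/\log N)$ to $o(N)$.

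#### 1.2.3 The success probability can be of order $N^{-1/2}$

**Theorem 1.3.** *Fix $\theta>0$ and $\iota\in(0,1)$. There are $B$ and $\kappa_0$ such that the following holds for each $\kappa\ge\kappa_0$. There are $c>0$ and integers $M=M_N$ with $\frac1{\pi\kappa^2}\le M_N/N\le\frac4{\pi\kappa^2}$ for which the Hebb rule*
$$\mathcal A(G)=\Pi\Big(\sqrt{B/M}\,\sum_{a\le M}g^a\Big)$$
*satisfies $p_{\theta,\iota}(\mathcal A)\ge c/\sqrt N$ for all large $N$.*

Thus Theorem 1.2(b) has the right order for bounded degree, already at $\theta=\frac13$. In this example $M_N$ lies at the satisfiability threshold. The instance has a unique solution with probability $\Omega(N^{-1/2})$, and the Hebb rule then locates it.

The optimality shown by Theorems 1.1 and 1.3 is over all parameters. Stronger obstructions may hold at a particular margin and density, or for algorithms that must output a solution exactly.

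### 1.3 Related work

**Isolated solutions.** Gong and Li [GL26] proved that typical solutions are isolated at every density. Li and Schoenbach [LS26] proved that online algorithms output an isolated solution with probability $o(1)$. Their theorem concerns exact outputs and a different class of algorithms. For stable algorithms, (1.1) is the best published bound that we know of. We take from [GHLS26] the idea of using stability to fix a search region before the remaining randomness is revealed.

**Overlap gaps.** Against Lipschitz algorithms, overlap gap arguments typically give exponentially small success probabilities [HS25]. The Hebb rule is Lipschitz. By Theorem 1.3, no argument with such a conclusion can cover all the parameters in (1.1).

**Capacity.** Li, Schramm and Zhou [LSZ25] found solutions at density $(1-o(1))\,2/(\pi\kappa^2)$ as $\kappa\to\infty$, which is the capacity to first order. We need a finer description of this regime. We use a second moment computation conditioned on message passing iterates, a method developed for the perceptron in [DS19, BNSX22] following [Bol14].

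### 1.4 Technical overview

**The obstruction.** Tighten the constraints gradually, so that the solutions in a fixed ball disappear one after another. An isolated solution is far from every other solution that is present at the same time or later. Hence the points that are *ever* isolated form a packing. By the Johnson bound, this packing has bounded size when the radius is $\theta\sqrt{\iota N}$ with $\theta<\sqrt2$.

With $K$ fresh constraints, an isolated solution typically survives a tightening of order $1/K$. A tightening of order $1/\sqrt K$ changes the law of the disorder by only a bounded amount. The ratio $K^{-1/2}$ of these two scales bounds the success probability.

**The algorithm.** At large margin and near capacity, the solutions resemble independent samples from a product measure. Message passing computes the mean of this measure. Two samples are $\sqrt2$ times as far from each other as from the mean, which is the extremal configuration in the Johnson bound.

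**The Hebb rule.** Add constraints one at a time. With probability bounded away from zero, the last nonempty solution set is a singleton. The time at which it appears fluctuates by $O(\sqrt N)$.

### 1.5 Organization and notation

Section 2 proves two properties of isolated solutions. Section 3 proves Theorems 1.2, 1.1 and 1.3, in that order. Section 4 lists open problems.

We write $\|\cdot\|$ for the Euclidean norm, $d_{\mathrm H}$ for Hamming distance, $\mathbf 1$ for the all-ones vector and $x_\pm=\max(\pm x,0)$. Inequalities between vectors are coordinatewise. Constants $c,C>0$ do not depend on $N$ and may change from line to line. "With high probability" (w.h.p.) refers to $N\to\infty$ with all other parameters fixed.

### 1.6 Preliminaries

We use Harris's inequality [Har60]: two bounded, coordinatewise nondecreasing functions of independent real random variables have nonnegative covariance.

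The first lemma is a standard comparison between Gaussian noise and resampling. Put the rows in an independent, uniformly random order. Let $\mathcal F_K$ be generated by $\omega$, this order, and all rows except the last $K$. Set $X_K=\mathbb E[\mathcal A\mid\mathcal F_K]$.

**Lemma 1.4.** *If $\eta\in[0,1]$ and $K\le\eta M$, then $\mathbb E\|\mathcal A-X_K\|^2\le2\,\mathbb E\|\mathcal A(G)-\mathcal A(\widetilde G)\|^2$.*

*Proof.* Let $w_d$ be the squared $L^2$ norm of the degree-$d$ Hermite component of $\mathcal A$, averaged over $\omega$. A Hermite monomial of degree $d$ involves at most $d$ rows. Conditioning sends it to zero if it involves a hidden row, and preserves it otherwise. So the left side is at most $\sum_dw_d\min(1,\eta d)$. On the other hand,
$$\mathbb E\|\mathcal A(G)-\mathcal A(\widetilde G)\|^2=2\sum_dw_d\big(1-(1-\eta)^{d/2}\big)\ge\frac12\sum_dw_d\min(1,\eta d).\tag{1.2}$$
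This proves the lemma. ∎

**Lemma 1.5.** *Fix $\kappa\in\mathbb R$ and $d>0$. Given $\ell$ points of $\Sigma_N$ at pairwise Hamming distance at least $dN$, an independent constraint is violated by all of them with probability at most $C\ell^{-c}$.*

*Proof.* By Sudakov's inequality, the maximum of $\langle g,\sigma\rangle/\sqrt N$ over these points has mean at least $c\sqrt{d\log\ell}$. It is $1$-Lipschitz in $g$, so Gaussian concentration gives the claim. ∎

Estimates of the following kind are due to Talagrand [Tal11]; see also [Xu21, NS23]. We include a proof of the version we need.

**Lemma 1.6.** *Fix $\kappa\in\mathbb R$ and $\alpha\in(0,1)$. Let $M=\lfloor\alpha N\rfloor$ and $X=\max(\log|\mathcal S|,M/2)$. Then $\mathbb P[|X-\mathbb EX|\ge M/8]\le2e^{-cN}$ for large $N$.*

*Proof.* Define $\mathcal S^{(a)}$ and $X^{(a)}\ge X$ by deleting row $a$, and condition on the other rows. Suppose $X^{(a)}-X>x\ge2$. Then $x\le N\log2$, $|\mathcal S^{(a)}|\ge e^{M/2}$ and $|\mathcal S|\le e^{-x}|\mathcal S^{(a)}|$.

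Choose $d>0$ so that Hamming balls of radius $dN$ have at most $e^{M/4}$ points. Sample $\ell=\lfloor e^{\alpha x/10}\rfloor$ independent uniform points of $\mathcal S^{(a)}$. For each $g^a$ as above, the samples are $dN$-separated and all violate row $a$ with probability at least $1-\ell^2e^{-M/4}-\ell e^{-x}\ge\frac12$. Lemma 1.5 therefore gives
$$\mathbb P\big[X^{(a)}-X>x\mid(g^{a'})_{a'\ne a}\big]\le Ce^{-cx}.$$

Now reveal the rows in order. The $a$-th martingale difference of $X$ equals that of $X-X^{(a)}$, so it has a bounded conditional exponential moment. Bernstein's inequality for martingales finishes the proof. ∎

## 2 Properties of isolated solutions

### 2.1 A small ball rarely contains an isolated solution

For $\mathcal B\subseteq\Sigma_N$, let $\mathcal B(G)$ be the set of points of $\mathcal B$ that satisfy all constraints of $G$. Call $\sigma\in\mathcal B(G)$ *lonely* if no other point of $\mathcal B(G)$ is within Hamming distance $\iota N$ of it.

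**Proposition 2.1.** *Let $r>0$ satisfy $r^2<\min(1,2\iota)$. Let $\mathcal B\subseteq\Sigma_N$ be a deterministic set contained in a Euclidean ball of radius $r\sqrt N$. If $G$ has $K$ independent standard Gaussian rows, then*
$$\mathbb P[\mathcal B(G)\text{ has a lonely point}]\le\frac{C(\kappa,\iota,r)}{\sqrt{K+1}}.$$

*Proof.* We may assume $K\ge1$ and $\mathcal B\ne\emptyset$. Replacing $\iota$ by $\min(\iota,\frac12)$, we may also assume $\iota\le\frac12$. Let $x$ be the center of the ball.

*Step 1: geometry of the ball.* Suppose $\sigma^1,\dots,\sigma^\ell\in\mathcal B$ are at pairwise Hamming distance more than $\iota N$. Then
$$4\iota N\,\ell(\ell-1)\le\sum_{i,j}\|\sigma^i-\sigma^j\|^2\le2\ell\sum_i\|\sigma^i-x\|^2\le2\ell^2r^2N .$$
Hence $\ell\le\ell_0:=2\iota/(2\iota-r^2)$. This is the Johnson bound.

Put $\gamma_0=\sqrt{1-r^2}$. Each $\tau\in\mathcal B$ satisfies $2\langle\tau,x\rangle\ge\gamma_0^2N+\|x\|^2$. So $x\ne0$, and $v=x/\|x\|$ satisfies
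$$\langle\tau,v\rangle\ge\gamma_0\sqrt N\qquad\text{for all }\tau\in\mathcal B.\tag{2.1}$$

*Step 2: lonely points have small margins.* Let $Y(G)$ count the lonely points $\sigma$ with $\min_a\langle g^a,\sigma\rangle/\sqrt N\le\kappa+1/K$.

Fix $\sigma\in\mathcal B$. Condition on $\sigma\in\mathcal B(G)$ and on the components of the rows orthogonal to $\sigma$. The variables $x_a=\langle g^a,\sigma\rangle/\sqrt N$ are then i.i.d. Gaussians conditioned to be at least $\kappa$. Every $\tau$ within Hamming distance $\iota N$ of $\sigma$ has $\langle\tau,\sigma\rangle\ge0$. So the event that $\sigma$ is lonely is decreasing in $(x_a)$.

The event $\min_ax_a\le\kappa+1/K$ is also decreasing, and its probability is at least $c(\kappa)>0$. Apply Harris's inequality and sum over $\sigma$ to get
$$\mathbb E\,Y(G)\ge c(\kappa)\,\mathbb P[\mathcal B(G)\text{ has a lonely point}].\tag{2.2}$$

*Step 3: tightening the constraints.* For $j\in\mathbb Z$, set $s_j=2j/(\gamma_0K)$ and $G_j=G-s_j\mathbf 1v^\top$. By (2.1), passing from $G_j$ to $G_{j+1}$ lowers every normalized constraint value on $\mathcal B$ by at least $2/K$. So the sets $\mathcal B(G_j)$ decrease, and each point is counted by at most one $Y(G_j)$.

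Suppose $\sigma$ is counted at $j$ and $\sigma'\ne\sigma$ is counted at $j'\ge j$. Then $\sigma'\in\mathcal B(G_j)$, so $d_{\mathrm H}(\sigma,\sigma')>\iota N$. Step 1 now gives $\sum_jY(G_j)\le\ell_0$ for every $G$.

By the Gaussian shift formula,
$$\tfrac12\big(\mathbb EY(G_j)+\mathbb EY(G_{-j})\big)=e^{-s_j^2K/2}\,\mathbb E\big[Y(G)\cosh(s_j\langle\mathbf 1,Gv\rangle)\big]\ge e^{-s_j^2K/2}\,\mathbb EY(G).$$
Summing over $|j|\le\gamma_0\sqrt K$ gives $e^{-2}\gamma_0\sqrt K\,\mathbb EY(G)\le\ell_0$. Together with (2.2), this proves the proposition. ∎

### 2.2 The isolation radius at large margin

From now on, for small $\alpha>0$ we write
$$L=\log(1/\alpha),\qquad\delta=\alpha/L^3 .$$
Call a solution set *frozen* if at most a fraction $1/N$ of its points fail to be $\delta N$-isolated.

The next result is a quantitative form of the theorem of Gong and Li [GL26]. Like them, we use a correlation inequality to decouple the number of solutions from the presence of a neighbor. We apply it to different variables, because we need $\delta=\alpha^{1+o(1)}$ when $\kappa$ is of order $\alpha^{-1/2}$.

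**Proposition 2.2.** *Let $\alpha$ be sufficiently small and $\kappa\ge1/(2\sqrt\alpha)$. For large $N$, uniformly over $\alpha N/2\le M\le3\alpha N$, the set $\mathcal S$ is frozen with probability at least $1-e^{-c\sqrt N}$.*

*Proof.* Let $\mathcal E$ be the event that $\|G\|_{\rm op}\le2\sqrt N$ and
$$\sum_a\langle g^a,v\rangle_-\ge M\|v\|/4$$
for every $v\in\{0,\pm1\}^N$ with at most $\delta N$ nonzero entries. By Gaussian concentration, each $v$ fails with probability at most $e^{-M/100}$. There are $e^{O(M/L^2)}$ such vectors, so $\mathbb P[\mathcal E^c]\le e^{-cN}$.

Fix $\sigma$. Put $x=G\sigma/\sqrt N$ and $G^\perp=G(I-\sigma\sigma^\top/N)$. If $d_{\mathrm H}(\sigma,\tau)=dN$, then
$$\frac{G\tau}{\sqrt N}=(1-2d)x+y,\qquad y=\frac{G^\perp\tau}{\sqrt N}=\frac{G(\tau-\sigma)}{\sqrt N}+2dx .$$
On $\mathcal E$, every $\tau$ with $0<d\le\delta$ satisfies
$$\sum_a(y_a)_-\ge\tfrac12M\sqrt d-4d\sqrt{MN}\ge\tfrac14M\sqrt d .$$
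Let $\mathcal E_\sigma\supseteq\mathcal E$ be the event that $\sum_a(y_a)_-\ge\frac14M\sqrt d$ for all such $\tau$. It depends only on $G^\perp$.

Condition on $G^\perp\in\mathcal E_\sigma$ and on $\sigma\in\mathcal S$. The $x_a$ are independent, and $\mathbb P[x_a\ge\kappa+s]\le e^{-\kappa s}$ for $s\ge0$. For $\tau$ as above to be a solution, we need $x_a\ge\kappa+(y_a)_-$ for all $a$. So $\sigma$ fails to be $\delta N$-isolated with conditional probability at most
$$\sum_{1\le j\le\delta N}\exp\Big(j\log\frac{eN}j-\frac{\sqrt{\alpha jN}}{16}\Big)\le Ne^{-\sqrt{\alpha N}/32}.$$
Here we used $\sqrt d\log(e/d)\le\sqrt\alpha/32$ for $d\le\delta$.

Under this conditioning, failure of isolation is increasing in $x$. The weight
$$w_\sigma=1/|\{\tau\in\mathcal S:\langle\tau,\sigma\rangle\ge0\}|$$
is decreasing in $x$. Harris's inequality gives
$$\mathbb E[w_\sigma;\ \sigma\in\mathcal S\text{ is not isolated},\ \mathcal E]\le Ne^{-\sqrt{\alpha N}/32}\,\mathbb E[w_\sigma;\ \sigma\in\mathcal S].$$

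Join two solutions when their inner product is nonnegative. The Caro–Wei bound says that in any graph, $\sum1/(1+\deg)$ is at most the independence number. At most $N+1$ vectors in $\mathbb R^N$ have pairwise negative inner products, so $\sum_{\sigma\in\mathcal S}w_\sigma\le N+1$. Also $w_\sigma\ge1/|\mathcal S|$. Summing over $\sigma$ shows that the expected fraction of non-isolated solutions is at most $e^{-c\sqrt N}$. Markov's inequality finishes the proof. ∎

## 3 Proofs of main results

### 3.1 The obstruction below $\sqrt2$

*Proof of Theorem 1.2.* Choose $\varepsilon>0$ such that $r=\theta\sqrt\iota+\varepsilon$ satisfies $r^2<\min(1,2\iota)$. Let $E_K$ be the event that an $\iota N$-isolated solution lies within $r\sqrt N$ of $X_K$.

Condition on $\mathcal F_K$, and let $\mathcal B$ consist of the points of this ball that satisfy the revealed constraints. Proposition 2.1, applied to the hidden rows, gives
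$$\mathbb P[E_K\mid\mathcal F_K]\le C/\sqrt{K+1}.\tag{3.1}$$

(a) Take $K=\lfloor\eta M\rfloor$. Success implies either $E_K$ or $\|\mathcal A-X_K\|>\varepsilon\sqrt N$. Lemma 1.4 gives $\mathbb E\|\mathcal A-X_K\|^2\le2(\rho^2+4tN)$. Now apply (3.1) and Markov's inequality.

(b) Apply the identity in (1.2) to $\mathcal A^\circ$, and use that $\Pi$ is $1$-Lipschitz. This gives $\mathbb E\|\mathcal A(G)-\mathcal A(\widetilde G)\|^2\le2BD\eta N$. By Lemma 1.4,
$$\mathbb E\|\mathcal A-X_K\|^2\le4BDKN/M .$$

Let $K_*=M/(1+BD)$ and $K_j=\lfloor2^{-j}K_*\rfloor$. The martingale $(X_{K_j})_{j\ge0}$ eventually equals $\mathcal A$. Its $j$-th increment has second moment at most $8\cdot2^{-j}N$. For $j\ge1$, let $J_j\in\mathcal F_{K_j}$ be the event that this increment has norm greater than $\varepsilon2^{-j/8}\sqrt N/12$. Then $\mathbb P[J_j]\le C2^{-3j/4}$. Let $J_0$ be the sure event.

If $j$ is the last index for which $J_j$ occurs, then $\|\mathcal A-X_{K_j}\|\le\varepsilon\sqrt N$. Hence, by (3.1),
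$$p_{\theta,\iota}(\mathcal A)\le\sum_{j\ge0}\mathbb P[J_j\cap E_{K_j}]\le C\sum_{j\ge0}2^{-3j/4}\frac{2^{j/2}}{\sqrt{K_*}}\le\frac C{\sqrt{K_*}}.\qquad∎$$

### 3.2 The algorithm above $\sqrt2$

In this subsection $M=\lfloor\alpha N\rfloor$. We first fix $\beta\in(0,\frac12]$, then take $\alpha$ small, then fix a number of iterations $k\ge1$, and finally let $N\to\infty$. We write $o_\alpha(1)$ for an error that, after $N\to\infty$, tends to zero with $\alpha$. Neither these errors nor the required smallness of $\alpha$ will depend on $k$.

#### 3.2.1 The iteration

Define $n$ and $T$ by
$$\frac{\pi^2}6\,n=(1+\beta)\alpha LN,\qquad T=\sqrt{2\pi}\,\frac nN .$$
Then $ML/2\le n\le ML$ and $T=\Theta(\alpha L)$. Let $f(z)=\tanh(z/T)$.

For $s\in[0,1]$ and $Z\sim\mathcal N(0,1+s^2)$, put $b=\mathbb Ef'(Z)$ and $q=\mathbb Ef(Z)^2$. As $\alpha\to0$, we have $b\to2/\sqrt{2\pi(1+s^2)}>\frac12$ uniformly in $s$. By the intermediate value theorem, we may fix $s$ with $s^2=\alpha q/b^2$. Then $s<2\sqrt\alpha$ and $b=\sqrt{2/\pi}+o_\alpha(1)$. Set
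$$w=\alpha^{3/2},\qquad\kappa=b/\sqrt\alpha-2w.\tag{3.2}$$

Let $u=\mathbf 1/\sqrt M$, and let the columns of $Q$ be an orthonormal basis of $u^\perp$. The vector $\bar g=G^\top u$ and the matrix $W=Q^\top G/\sqrt N$ are independent. With seed $\omega\sim\mathcal N(0,I_N)$, start from $z^0=\bar g+s\omega$ and $y^{-1}=0$. Iterate
$$m^j=f(z^j),\qquad y^j=Wm^j+y^{j-1},\qquad z^{j+1}=\bar g-b^{-1}\big(W^\top y^j-\alpha m^j\big).\tag{3.3}$$
The algorithm outputs $m=m^k$. We also write $z=z^k$.

The recursion (3.3) is approximate message passing with the Lipschitz nonlinearities $f$ and $y\mapsto-y/b$. We use state evolution [BM11, BMN20] in the following form. The empirical laws of the coordinates of $(\bar g,z^0,\dots,z^{k+1})$ and of $(y^0,\dots,y^k)$ converge in probability, in the Wasserstein-2 metric, to the laws of centered Gaussian vectors $(X,Z_0,\dots,Z_{k+1})$ and $(Y_0,\dots,Y_k)$. Here $Z_j=X+\Xi_j$. The variables $X\sim\mathcal N(0,1)$, $\Xi_0\sim\mathcal N(0,s^2)$ and $(\Xi_j)_{j\ge1}$ are independent, and
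$$\mathbb EY_iY_j=\mathbb Ef(Z_i)f(Z_j),\qquad\mathbb E\,\Xi_{i+1}\Xi_{j+1}=\alpha b^{-2}\,\mathbb EY_iY_j .$$

By the choice of $s$, every $Z_j$ has the law of $Z$. So for each bounded, continuous, integrable $F$, w.h.p.
$$\sum_iF(z_i/T)=\Big(\int_{\mathbb R}F+o_\alpha(1)\Big)n.\tag{3.4}$$

Let $\Gamma_j=\mathbb E(Z_j-Z_{j-1})^2$. Expand $f$ in Hermite polynomials and use $1-x^d\le d(1-x)$ on $[-1,1]$. This gives
$$\Gamma_{j+1}=\alpha b^{-2}\,\mathbb E\big(f(Z_j)-f(Z_{j-1})\big)^2\le\alpha b^{-2}\,\mathbb Ef'(Z)^2\,\Gamma_j\le\Gamma_j/2,$$
since $\mathbb Ef'(Z)^2=O(1/T)$. Also $\Gamma_1=2s^2$.

Now $Gm=\langle\bar g,m\rangle u+\sqrt N\,Q(y^k-y^{k-1})$. Gaussian integration by parts gives $\langle\bar g,m\rangle/N\to b$, and $\|y^k-y^{k-1}\|^2/N\to b^2\Gamma_{k+1}$. Hence w.h.p.
$$\|Gm-bNu\|\le\gamma N,\qquad\gamma:=2^{-k/2}.\tag{3.5}$$

For $h\in\mathbb R^N$, let $\nu_h$ be the product measure on $\Sigma_N$ with mean $f(h)$. Write
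$$\Lambda_h(\sigma)=-\log\nu_h(\sigma)=\sum_i\log\big(1+e^{-2\sigma_ih_i/T}\big).$$
Let $\Phi$ be the entropy of $\nu_z$, and let $R^2=\sum_i(1-m_i^2)$. We have $\int\operatorname{sech}^2=2$ and $\int(\log(2\cosh x)-x\tanh x)\,dx=\pi^2/6$. So (3.4) gives
$$R^2=(2+o_\alpha(1))n,\qquad\Phi=(1+\beta+o_\alpha(1))ML.\tag{3.6}$$

#### 3.2.2 Solutions exist

**Proposition 3.1.** *For $\beta\in(0,\frac12]$, sufficiently small $\alpha$, and $\kappa$ as in (3.2), the set $\mathcal S$ is nonempty w.h.p.*

*Proof.* *Step 1: conditioning.* Let $\mathcal F$ be generated by $\omega$, $G^\top u$, $(Gm^j)_{j\le k}$ and $(G^\top Qy^j)_{j<k}$. Set
$$U=\operatorname{span}(u,Qy^0,\dots,Qy^{k-1}),\qquad V=\operatorname{span}(m^0,\dots,m^k).$$
Each vector multiplied by $G$ or $G^\top$ is determined by the seed and the earlier products. Gaussian conditioning [Bol14] therefore gives
$$G=H+P_U^\perp G'P_V^\perp,$$
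where $P$ denotes orthogonal projection and $G'$ is a standard Gaussian matrix independent of $\mathcal F$. The matrix $H$ is $\mathcal F$-measurable and has bounded rank. W.h.p. $\|H\|_{\rm op}\le4\sqrt N$ and (3.4)–(3.6) hold. We condition on such a realization of $\mathcal F$.

Write $\xi=\sigma-m$. Let $\mathcal T$ be the set of $\sigma$ satisfying
$$\|H\xi\|\le N^{3/4},\quad\|P_V\xi\|\le N^{1/4},\quad\big|\|\xi\|^2-R^2\big|\le N^{3/4},\quad|\Lambda_z(\sigma)-\Phi|\le N^{3/4}.$$
By Chebyshev's inequality, $\nu_z(\mathcal T)\to1$. For $\sigma\in\mathcal T$, define
$$E_\sigma=\big\{\|G'\xi\|_\infty\le(\alpha/L)\|\xi\|\big\}\cap\big\{\|P_UG'\xi\|\le N^{3/4}\big\}.$$

Let $p=\mathbb P[|\mathcal N(0,1)|\le\alpha/L]=e^{-(1+o_\alpha(1))L}$. Given the first event, $G'\xi$ has independent centered entries of size $O(\sqrt N)$. Since $U$ has bounded dimension, the second event then has probability $1-o(1)$. So
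$$\mathcal Z=\sum_{\sigma\in\mathcal T}\nu_z(\sigma)\mathbb 1_{E_\sigma}$$
has mean $(1-o(1))p^M$.

*Step 2: the second moment.* For $\sigma,\sigma'\in\mathcal T$, let $\varrho=\langle\xi,\xi'\rangle/(\|\xi\|\|\xi'\|)$. Choose $J$ large and then $\varepsilon_1$ small, depending only on $\beta$, with $2J\varepsilon_1+4e^{-J}\le\beta/2$. We distinguish three ranges of $\varrho$.

First, $\varrho<-1+\varepsilon_1$ would imply $\|\xi+\xi'\|^2\le8\varepsilon_1n$. But (3.4) gives
$$\|\xi+\xi'\|^2\ge4\sum_i\operatorname{dist}(m_i,\{0,\pm1\})^2\ge cn$$
with an absolute constant $c$. So this range is empty if $\varepsilon_1$ is small enough.

Second, $\varrho>1-\varepsilon_1$ implies $d_{\mathrm H}(\sigma,\sigma')\le2\varepsilon_1n$. On $\mathcal T$ we have $\nu_z\le e^{-\Phi+N^{3/4}}$. So the $\nu_z^{\otimes2}$-mass of these pairs is at most
$$e^{-\Phi+N^{3/4}+2J\varepsilon_1n}\sum_{\sigma,\sigma'}\sqrt{\nu_z(\sigma)\nu_z(\sigma')}\;e^{-Jd_{\mathrm H}(\sigma,\sigma')}.$$
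The sum equals $\prod_i(1+e^{-J}\operatorname{sech}(z_i/T))$, which is at most $\exp(4e^{-J}n)$ by (3.4). The mass is therefore at most $e^{-(1+\beta/2-o_\alpha(1))ML}\le p^M$. These pairs contribute at most $p^{2M}$ to $\mathbb E\mathcal Z^2$.

Third, suppose $|\varrho|\le1-\varepsilon_1$. Two standard Gaussians with correlation $\varrho$ both lie in $[-\alpha/L,\alpha/L]$ with probability at most $p^2(1-\varrho^2)^{-1/2}$. Hence
$$\mathbb P[E_\sigma\cap E_{\sigma'}]\le p^{2M}e^{C(\varepsilon_1)M\varrho^2}\le p^{2M}\exp\Big(\frac{\langle\xi,\xi'\rangle^2}{4\|\xi\|^2}\Big).$$
The last step uses $\|\xi'\|^2\ge n\ge ML/2$ and the smallness of $\alpha$. For $\sigma'\sim\nu_z$, Hoeffding's lemma shows that $\langle\xi,\xi'\rangle/\|\xi\|$ is $1$-subgaussian. So these pairs contribute at most $\sqrt2\,p^{2M}$.

Thus $\mathbb E\mathcal Z^2\le3p^{2M}$. By the Paley–Zygmund inequality, with probability at least $1/15$ we have both $\mathcal Z\ge p^M/4$ and $\|G'\|_{\rm op}\le2\sqrt N$. In that case $E_\sigma$ holds for at least $\frac14p^Me^{\Phi-N^{3/4}}\ge e^{2M}$ points of $\mathcal T$.

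For each such point,
$$G\xi-G'\xi=H\xi-P_UG'\xi-P_U^\perp G'P_V\xi$$
has norm $O(N^{3/4})$. Also $(\alpha/L)\|\xi\|\le w\sqrt N$. By (3.2) and (3.5), each of these points satisfies
$$G\sigma\ge(\kappa+w)\sqrt N\,\mathbf 1-\Delta(\sigma)\qquad\text{for some vector with }\|\Delta(\sigma)\|\le2\gamma N.\tag{3.7}$$

*Step 3: removing the error.* Take $k$ large, so that $\gamma$ is small. Let $\mathcal V$ be the set of nonnegative integer vectors $v\in\mathbb Z^M$ with $\|v\|\le2\gamma\sqrt N/w$. Their entries sum to at most $4\gamma^2N/w^2$. Hence $|\mathcal V|\le e^{o_\gamma(1)N}\le e^M$, where $o_\gamma(1)\to0$ as $\gamma\to0$ with $\alpha$ fixed.

Assign to each $\sigma$ in (3.7) the vector $v\in\mathcal V$ with $v_a=\lfloor\Delta_a(\sigma)_+/(w\sqrt N)\rfloor$. At least $e^M$ points receive the same $v$. Put
$$O_v=I+2w\,vu^\top/\sqrt N .$$
By (3.7), these points satisfy $\langle u,G\sigma\rangle\ge N/2$. Therefore
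$$O_vG\sigma\ge G\sigma+w\sqrt N\,v\ge\kappa\sqrt N\,\mathbf 1 .$$

Let $\mathcal G$ be the set of matrices having at least $e^M$ solutions. Removing the conditioning, we find a deterministic $v\in\mathcal V$ with $\mathbb P[O_vG\in\mathcal G]\ge1/(20|\mathcal V|)$.

The columns of $O_vG$ are independent with covariance $O_vO_v^\top$. At most two eigenvalues $x$ of this matrix differ from $1$, and both are $1+O(\gamma)$. So the density of $O_vG$ with respect to the law of $G$ has second moment $\prod_x(x(2-x))^{-N/2}=e^{O(\gamma^2)N}$. By the Cauchy–Schwarz inequality,
$$\mathbb P[G\in\mathcal G]\ge e^{-o_\gamma(1)N}.$$

Neither $\mathcal G$ nor the constant $c$ in Lemma 1.6 depends on $k$. For large $k$, the last bound therefore exceeds $2e^{-cN}$. The lemma then forces $\mathbb E\max(\log|\mathcal S|,M/2)\ge7M/8$, and so $\log|\mathcal S|\ge3M/4$ w.h.p. ∎

#### 3.2.3 The geometry of the solutions

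From now on, fix $k$ with $\gamma\le\alpha^2$. Define
$$\lambda=u-\frac{Qy^{k-1}}{b\sqrt N}.$$
Then $\langle\lambda,u\rangle=1$. By (3.3),
$$G^\top\lambda=z-\alpha b^{-1}m^{k-1},\qquad\text{so}\qquad\|G^\top\lambda-z\|_\infty\le2\alpha.\tag{3.8}$$

State evolution gives $\|\lambda-u\|\to s<2\sqrt\alpha$. By rotation invariance of $W$, the direction of $\lambda-u$ is uniform in $u^\perp$. So the empirical law of the entries of $\sqrt M\lambda$ converges to $\mathcal N(1,s^2)$ in Wasserstein-2 distance. In particular, the set $\mathcal I=\{a:\sqrt M\lambda_a<\frac12\}$ satisfies w.h.p.
$$\|\lambda_{\mathcal I}\|+\sqrt{|\mathcal I|/M}\le\alpha^3.\tag{3.9}$$

Call $\sigma\in\Sigma_N$ *tight* if $\|G\sigma-\kappa\sqrt N\mathbf 1\|_1\le wL^3M\sqrt N$.

**Lemma 3.2.** *W.h.p., every solution $\sigma$ is tight and satisfies $\Lambda_z(\sigma)\le(1+\beta+o_\alpha(1))ML$.*

*Proof.* Let $\chi=G\sigma-\kappa\sqrt N\mathbf 1\ge0$. W.h.p. $\|\chi\|\le\|G\sigma\|\le2N$ for all solutions. So (3.9) gives
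$$\langle\lambda,\chi\rangle\ge\frac{\|\chi\|_1}{2\sqrt M}-\alpha^2N .$$
In the other direction, (3.2), (3.5) and (3.8) give
$$\langle\lambda,\chi\rangle\le\langle z,\sigma-m\rangle+2\alpha\|\sigma-m\|_1+5\alpha^2N .$$

The definition of $\nu_z$ gives $\langle z,\sigma-m\rangle=T(\Phi-\Lambda_z(\sigma))$. The inequality $1-x\le-\log x$, applied to each marginal, gives $\|\sigma-m\|_1\le2\Lambda_z(\sigma)$. Therefore
$$\frac{\|\chi\|_1}{2\sqrt M}+(T-4\alpha)\Lambda_z(\sigma)\le T\Phi+6\alpha^2N .$$
Both terms on the left are nonnegative. The two claims follow from (3.6) and $T=\Theta(\alpha L)$. ∎

**Proposition 3.3.** *For each $\varepsilon\in(0,1)$ there is $\beta\in(0,\frac12]$ such that, for sufficiently small $\alpha$, the following hold w.h.p.*

1. *Every solution satisfies $\|\sigma-m\|^2\le(2+2\varepsilon)n$.*
2. *No two solutions have Hamming distance in $[\delta N,(1-\varepsilon)n]$.*

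*Proof.* *Step 1: a deterministic direction.* Fix a nonzero $\mu\in\mathbb R^M$ and let $h=G^\top\mu$. Call $h$ *regular* if
$$\Big|\sum_i\operatorname{sech}^2(h_i/T)-2n\Big|\le\varepsilon n/2 .$$
Call $\sigma$ *admissible* if $\Lambda_h(\sigma)\le(1+2\beta)ML$. Let $\mathrm{Bad}(\mu)$ be the event that $h$ is regular and at least one of the following holds:

- ($j=1$) some tight admissible point has $\|\sigma-f(h)\|^2\ge(2+\varepsilon)n$;
- ($j=2$) two tight admissible points have Hamming distance in $[\delta N,(1-\varepsilon)n]$.

Condition on a regular $h$. Under $\nu_h$, the quantity $\|\sigma-f(h)\|^2$ is a sum of independent variables in $[0,4]$, with mean within $\varepsilon n/2$ of $2n$. Under $\nu_h^{\otimes2}$, the Hamming distance is a sum of independent indicators, with mean within $\varepsilon n/4$ of $n$.

By Chernoff's bound, the distance condition in case $j$ has $\nu_h^{\otimes j}$-probability at most $e^{-c_\varepsilon n}$, where $c_\varepsilon\in(0,1)$ depends only on $\varepsilon$. So the number of admissible $j$-tuples satisfying it is at most
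$$\exp\big((j(1+2\beta)-c_\varepsilon/2)ML\big).\tag{3.10}$$

The projection of $G\sigma/\sqrt N$ onto $\mu^\perp$ is a standard Gaussian vector in that space, independent of $h$. If $\sigma$ is tight, this vector lies in the projection of a fixed $\ell_1$-ball of radius $wL^3M$. The volume of that projection is at most the surface area of the ball, which is
$$\frac{2^M\sqrt M\,(wL^3M)^{M-1}}{(M-1)!}\le(CwL^3)^{M-1}$$
with an absolute constant $C$. So a given point is tight with probability at most $e^{-(3/2-o_\alpha(1))ML}$.

For a second point at Hamming distance $dN$, with $\delta\le d\le\frac12$, the conditional variance in each direction is $4d(1-d)\ge\delta$. This contributes a further factor
$$(CwL^3/\sqrt\delta)^{M-1}=e^{-(1-o_\alpha(1))ML}.$$
Thus each tuple counted in (3.10) is tight with probability at most $e^{-(j+1/2-o_\alpha(1))ML}$. Choose $\beta=c_\varepsilon/16$. For small $\alpha$, a union bound gives
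$$\mathbb P[\mathrm{Bad}(\mu)]\le e^{-(1/2+c_\varepsilon/8)ML}.\tag{3.11}$$

*Step 2: a perturbation of $\lambda$.* Let $\zeta$ be independent and uniform in the Euclidean ball of radius $\alpha$ in $\mathbb R^M$. Suppose $\|\lambda-u\|\le2\sqrt\alpha$. Given $(G,\omega)$, the density of $\lambda+\zeta$ is then at most $(3/\sqrt\alpha)^M$ times the uniform density on the ball of radius $3\sqrt\alpha$ around $u$. This factor is $e^{(1/2+o_\alpha(1))ML}$. By (3.11) and Fubini's theorem,
$$\mathbb P[\mathrm{Bad}(\lambda+\zeta)]\to0.\tag{3.12}$$

*Step 3: comparison with $z$.* Fix $(G,\omega)$ for which (3.6) and the conclusion of Lemma 3.2 hold, and every column of $G$ has norm at most $2\sqrt M$. These conditions hold w.h.p. Suppose that some solution, or pair of solutions, violates the proposition, and fix it. We show that $\mathrm{Bad}(\lambda+\zeta)$ then has probability at least $\frac12$ over $\zeta$. By (3.12), this completes the proof.

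Let $h=G^\top(\lambda+\zeta)$ and $\psi_i=e^{2|h_i-z_i|/T}-1$. Each entry of $G^\top\zeta$ is $O(\alpha)$-subgaussian. Together with (3.8), this gives $\mathbb E_\zeta\psi_i=O(\alpha/T)=O(1/L)$. We have the elementary bounds
$$\log(1+e^{-2\sigma_ih_i/T})\le(1+\psi_i)\log(1+e^{-2\sigma_iz_i/T})$$
and
$$\max\Big\{\big|\operatorname{sech}^2(h_i/T)-\operatorname{sech}^2(z_i/T)\big|,\ \big(f(h_i)-f(z_i)\big)^2\Big\}\le\psi_i\operatorname{sech}^2(z_i/T).$$
The first is Bernoulli's inequality. The second holds because $\log\operatorname{sech}^2$ is $2$-Lipschitz.

Sum over $i$ and apply Markov's inequality. With probability at least $\frac12$, the vector $h$ is regular, the one or two chosen solutions are admissible, and $\|f(h)-m\|^2=O(n/L)$. The chosen solutions are also tight. For small $\alpha$, they therefore witness $\mathrm{Bad}(\lambda+\zeta)$. ∎

*Proof of Theorem 1.1.* Choose $\varepsilon\in(0,\frac12)$ with $(2+2\varepsilon)/(1-\varepsilon)\le\theta^2$. Take $\beta$ from Proposition 3.3, $\kappa$ from (3.2), and $\iota=(1-\varepsilon)n/N$. These parameters do not depend on $N$, and they have the stated asymptotics.

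By Propositions 3.1 and 2.2, w.h.p. there is a $\delta N$-isolated solution. By Proposition 3.3, it is $\iota N$-isolated, and its distance from $m$ is at most $\sqrt{(2+2\varepsilon)n}\le\theta\sqrt{\iota N}$.

It remains to check stability. W.h.p. both $G$ and $\widetilde G$ have operator norm at most $2\sqrt N$, and $\|G-\widetilde G\|_{\rm op}\le4\sqrt{\eta N}$. The vectors $m^j$ and $y^j$ then have norm $O(\sqrt N)$. Since $f$ is Lipschitz and $k$ is fixed, induction in (3.3) shows that the two runs differ by $O(\sqrt{\eta N})$. ∎

### 3.3 The Hebb rule

*Proof of Theorem 1.3.* Choose $\varepsilon\in(0,\frac14)$ with $8\sqrt\varepsilon\le\theta^2\iota$, and put $B=1/\varepsilon$. Set
$$\alpha=\frac2{\pi\kappa^2},\qquad M_-=\lfloor(1-\varepsilon)\alpha N\rfloor,\qquad M_+=\lfloor2\alpha N\rfloor .$$
Take an infinite sequence of rows. Let $\mathcal S_M$ be the solution set of the first $M$ of them, and let $\Theta=\max\{M:\mathcal S_M\ne\emptyset\}$.

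*Step 1: the Hebb rule is close to every solution.* Fix $M\ge M_-$ and let $\bar g=M^{-1/2}\sum_{a\le M}g^a$. With probability $1-e^{-cN}$, we have $\|\bar g\|_1\le(\sqrt{2/\pi}+\varepsilon)N$, and at most $\sqrt\varepsilon N$ coordinates satisfy $|\bar g_i|\le\sqrt\varepsilon$.

Every $\sigma\in\mathcal S_M$ satisfies
$$\langle\bar g,\sigma\rangle\ge\kappa\sqrt{MN}\ge(\sqrt{2/\pi}-\varepsilon)N .$$
So $\sum_i(\sigma_i\bar g_i)_-\le\varepsilon N$, and $\Pi(\bar g/\sqrt\varepsilon)$ agrees with $\sigma$ outside at most $2\sqrt\varepsilon N$ coordinates. Its squared distance from $\sigma$ is at most $8\sqrt\varepsilon N\le\theta^2\iota N$. A unique solution is $\iota N$-isolated. It therefore suffices to find $M\in[M_-,M_+]$ with
$$\mathbb P[|\mathcal S_M|=1]\ge c/\sqrt N.\tag{3.13}$$

At $M=M_+$ we have $\kappa\sqrt{MN}>\|\bar g\|_1$ w.h.p., so $\mathcal S_{M_+}$ is empty w.h.p. For large $\kappa$, the margin (3.2) at density $(1-\varepsilon)\alpha$, with $\beta=\frac12$, exceeds $\kappa$. So $\mathcal S_{M_-}$ is nonempty w.h.p. by Proposition 3.1. Hence $M_-\le\Theta<M_+$ w.h.p. By Proposition 2.2, all the sets $\mathcal S_M$ with $M_--1\le M\le M_+$ are frozen with probability at least $1-e^{-c\sqrt N}$.

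*Step 2: the last solution is often unique.* Each new row is satisfied by a given point with probability at most $\frac12$. Consider the first time at which $|\mathcal S_M|<2^{j+1}$. After $i$ further rows, the size is still at least $2^j$ with probability at most $2^{1-i}$. So the expected number of $M$ with $2^j\le|\mathcal S_M|<2^{j+1}$ is at most $4$.

By Lemma 1.5, a frozen set of this size is emptied by the next row with probability at most $C2^{-cj}$. Choose $J$ with $\sum_{j\ge J}4C2^{-cj}\le\frac14$. Stop at the first $M\ge M_-$ with $|\mathcal S_M|<2^J$. With probability at least $\frac12$, the set at this time is nonempty and frozen. For $N>2^J$, all its points are then $\delta N$-separated.

Pick one of them, $\sigma$. With probability bounded away from zero, the next row $g$ has both of the following properties:

- $\langle g,\sigma\rangle/\sqrt N\in[\kappa,(1+\delta)\kappa]$;
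- its projection onto $\operatorname{span}(\mathcal S_M)\cap\sigma^\perp$ has norm less than $\delta\kappa$.

Every other $\tau\in\mathcal S_M$ then satisfies
$$\langle g,\tau\rangle/\sqrt N<(1-2\delta)(1+\delta)\kappa+\delta\kappa<\kappa .$$
So only $\sigma$ survives. The following row removes it with probability at least $\frac12$. Hence
$$\mathbb P[|\mathcal S_\Theta|=1]\ge c_0>0.\tag{3.14}$$

*Step 3: fluctuations of $\Theta$.* Let $\Theta'$ be the projection of $\Theta$ onto $[M_-,M_+]$. It is a function of the first $M_+$ rows. Define $\mathcal S_M^{(a)}$ and $\Theta'_a\ge\Theta'$ in the same way but ignoring row $a$, without renumbering the rows.

Suppose $\Theta'_a-\Theta'>j$ for an integer $j\ge1$, and put $M'=\Theta'_a-j$. Then $M_-<M'\le M_+$, the set $\mathcal S^{(a)}_{M'+j}$ is nonempty, and every point of $\mathcal S^{(a)}_{M'}$ violates row $a$. Both $M'$ and $\mathcal S^{(a)}_{M'}$ are independent of row $a$. There are three cases.

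- The set $\mathcal S^{(a)}_{M'}$ is not frozen. This has probability at most $e^{-c\sqrt N}$.
- It has fewer than $2^{j/2}$ points. Then the sequence $\mathcal S^{(a)}$ survives at least $j-1$ rows after first falling below that size. This has probability at most $2^{j/2}2^{-(j-1)}$.
- It is frozen and has at least $2^{j/2}$ points. By Lemma 1.5, they all violate row $a$ with probability at most $C2^{-cj}$.

Since $\Theta'_a-\Theta'\le M_+$, these bounds give $\mathbb E(\Theta'_a-\Theta')^2\le C$. The Efron–Stein inequality yields
$$\operatorname{Var}\Theta'\le\sum_{a\le M_+}\mathbb E(\Theta'_a-\Theta')^2\le CN .$$

By Chebyshev's inequality and (3.14), with probability at least $c_0/2$ we have $|\mathcal S_\Theta|=1$ while $\Theta$ lies in a deterministic subinterval of $[M_-,M_+]$ of length $C\sqrt N$. Some integer in this interval satisfies (3.13). ∎

## 4 Discussion

The radius $\sqrt{2\iota N}$ is the point at which a ball can begin to hold unboundedly many $\iota N$-separated points. Theorems 1.1 and 1.2 show that it is also the point at which the general obstruction for stable algorithms ends. Both of our examples lie near the satisfiability threshold at large margin, and it is natural to ask what happens elsewhere.

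**Open problem 1.** For fixed $\kappa$ and fixed $\alpha$ well below capacity, determine the smallest $\theta$ at which stable algorithms succeed as $\iota\to0$.

**Open problem 2.** Theorem 1.2(b) has the right order for bounded $D$. Determine the optimal success probability for $1\ll D\ll N$.
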